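\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\Aalg}{\mathsf{A}}
\newcommand{\x}{\mathbf{x}}

\title{A Short Proof that Replay Evaluation of\\ Contextual-bandit Algorithms Is Unbiased}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replay is a standard way to test a contextual-bandit algorithm on uniformly
random logged data. Li, Chu, Langford and Wang showed that it reproduces the
distribution of the algorithm's online history, and bounded the number of
logged events it reads. Their proof follows the history by induction through
successive rejection-sampling loops, and treats the number of events
separately. In this paper, we derive the whole theorem from one count. Once
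all contexts, payoffs and random seeds are fixed, the number of logged arm
sequences that produce a given pattern of retained events does not depend on
what was fixed. Replay is therefore an online run on an independently chosen
subsequence of the data. The proof keeps the original generality and
constants, and uses only Fubini's theorem and Markov's inequality. We also
give a short proof of the accompanying error bound for fixed policies.
\end{abstract}

\section{Introduction}

A recommendation service learns how users respond only to the items it shows.
Its logs thus do not say what would have happened under a different
algorithm, and trying each candidate on live traffic is costly. When the
logged items were chosen uniformly at random, the \emph{replay} method offers
a way out: show the log to the candidate, keep the events on which it agrees
with the logged choice, and skip the rest.

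The main theorem of Li, Chu, Langford and Wang~\cite[Theorem~1]{LCLW} says
that the retained history has exactly the distribution of a live one, and that
$T$ retained events cost about $KT$ logged events when there are $K$ arms. The
obstacle to proving it is a feedback loop. The retained events determine what
the algorithm learns, and what it learns determines which events are retained
next.

We make two contributions. The first is a proof that never follows this loop.
We hold the world fixed and observe that the retention decisions are
independent coin tosses. We then hold the tosses fixed and observe that the
algorithm is running online. The second is a direct proof of the finite-sample
bound in~\cite[Theorem~2]{LCLW}, with explicit constants and for logs of every
length.

\paragraph{Related Work}
The shortest earlier proof we know is the induction of Li, Chu, Langford and
Schapire~\cite{LCLS}, which~\cite{LCLW} cites and supplements with Chernoff's
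inequality. Dud\'ik et al.~\cite{DELL} analyze a more general evaluator, also
one rejection loop at a time. Both~\cite{LCLS} and~\cite{LCLW} motivate the
theorem by remarking informally that retention has probability $1/K$
independently of everything else. That intuition is theirs; what we add is a
precise form of it that is strong enough to replace the induction.

Our tools are classical. That no guessing strategy changes the law of one's
hits against a fair die is the principle behind the impossibility of gambling
systems~\cite{Doob} and the one-time pad~\cite{Shannon}. The
generating-function estimate for geometric waiting times is standard; see
Janson~\cite{Janson}. Section~\ref{sec:finite} combines Bernstein's
exponential-moment method with Fieller's device of clearing the denominator of
a ratio~\cite{Fieller}. Replay on finite logs was studied further
in~\cite{Nicol,Mandel}, and we claim no priority for the statements in that
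section. No result from these works is used in our proofs.

\section{Contextual Bandit Problems}\label{sec:notation}

We use the model of~\cite{LCLW}. There are $K$ arms and an arbitrary
distribution $D$ over tuples $(\x,r_1,\ldots,r_K)$, where $\x$ is a context
and $r_a\in[0,1]$ is the payoff of arm $a$. A \emph{history} is a finite list
of triples $(\x,a,r_a)$. A bandit algorithm proposes an arm
$\Aalg(h,\x,\omega)$ from the history $h$, the context $\x$, and a fresh
random seed $\omega$.\footnote{If the algorithm also has a seed shared by all
calls, apply the results for each value of that seed and average. All maps are
assumed measurable.}

It is convenient to bundle the seed with the data. Let $W=(w_1,w_2,\ldots)$ be
an i.i.d.\ sequence of \emph{draws}
\[
w_i=(\x_i,r_{i,1},\ldots,r_{i,K},\omega_i),
\]
each made of a sample from $D$ and an independent seed. In trial $t$ of an
\emph{online} run, the algorithm plays $a=\Aalg(h,\x_t,\omega_t)$ and appends
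$(\x_t,a,r_{t,a})$ to its history $h$, which starts empty. After $T$ trials,
the history is a deterministic function of the draws, which we write as
\[
H(w_1,\ldots,w_T).
\]
Its distribution is denoted $\Pr_{\Aalg,D}$, and the expected average of its
payoffs is the \emph{per-trial payoff} $g_\Aalg$. A \emph{fixed policy} $\pi$
maps contexts to arms, and has $g_\pi=\E[r_{1,\pi(\x_1)}]$.

The \emph{logged stream} $S$ consists of the events $(\x_i,a_i,r_{i,a_i})$,
where the logged arms $a_1,a_2,\ldots$ are i.i.d.\ uniform on $\{1,\ldots,K\}$
and independent of $W$.

\section{Unbiased Offline Evaluation}

\subsection{Replay on an Infinite Stream}

Algorithm~\ref{alg:replay} is the evaluator of~\cite{LCLS,LCLW}, written as a
single loop over the log. The seed $\omega_i$ is the one that $\Aalg$ uses
when it is shown event $i$.

\begin{algorithm}[ht]
\caption{Replay of $\Aalg$ on the stream $S$, with target length $T\ge1$.}
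\label{alg:replay}
\begin{algorithmic}[1]
\STATE $h\leftarrow$ the empty history
\FOR{$i=1,2,3,\ldots$}
\STATE if $\Aalg(h,\x_i,\omega_i)=a_i$, \emph{retain} event $i$ by appending
       $(\x_i,a_i,r_{i,a_i})$ to $h$
\STATE if $h$ has length $T$, stop and return $h_T=h$ and its average payoff
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[{\cite[Theorem~1]{LCLW}}]\label{thm:main}
For every $D$, $\Aalg$ and $T$, Algorithm~\ref{alg:replay} stops almost
surely, and $h_T$ has distribution $\Pr_{\Aalg,D}$. The number $L$ of events
it reads satisfies
\begin{enumerate}
\item $\E[L]=KT$, and
\item $\Pr\bigl(L\le 2K(T+\ln(1/\delta))\bigr)\ge1-\delta$ for every
      $\delta\in(0,1)$.
\end{enumerate}
\end{thm}

In particular, the returned average is an unbiased estimate of $g_\Aalg$. In
the proof, ``fixing'' one of two independent random objects is an application
of Fubini's theorem, so the context space may be arbitrary.

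\begin{proof}
Let the loop run forever. Put $V_i=1$ if event $i$ is retained and $V_i=0$
otherwise, and let $V=(V_1,V_2,\ldots)$.

\emph{Fix $W$.} The arm proposed at event $i$ is now determined by
$a_1,\ldots,a_{i-1}$. Whatever it is, one value of $a_i$ gives $V_i=1$ and the
other $K-1$ give $V_i=0$. Hence, for every $v\in\{0,1\}^n$ with $k$ ones,
\begin{equation}\label{eq:count}
\Pr\bigl((V_1,\ldots,V_n)=v\bigm| W\bigr)=\frac{(K-1)^{n-k}}{K^n}.
\end{equation}
The right side does not involve $W$. So $V$ is an i.i.d.\ Bernoulli$(1/K)$
sequence independent of $W$. Almost surely it has infinitely many ones, at
positions $i_1<i_2<\cdots$.

\emph{Fix $V$ instead.} A skipped event changes nothing, and a retained event
$i$ updates the history exactly as an online trial with draw $w_i$ does. Thus
\begin{equation}\label{eq:path}
h_T=H(w_{i_1},\ldots,w_{i_T}).
\end{equation}
The indices are now constants and, by independence, $W$ still has its original
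law. So $(w_{i_1},\ldots,w_{i_T})$ is distributed as $(w_1,\ldots,w_T)$, and
$h_T$ has distribution $\Pr_{\Aalg,D}$.

Finally, $L=i_T$ is a sum of $T$ independent geometric waiting times of mean
$K$, so $\E[L]=KT$. With $s=1-\frac1{2K}$, each waiting time $\tau$ satisfies
\[
\E[s^{-\tau}]=\sum_{j\ge1}\frac1K\Bigl(1-\frac1K\Bigr)^{j-1}s^{-j}
=\frac{1/K}{s-(1-1/K)}=2 .
\]
For $\ell=2K(T+\ln(1/\delta))$, Markov's inequality gives
$\Pr(L>\ell)\le 2^Ts^{\ell}\le e^{T-\ell/(2K)}=\delta$.
\end{proof}

To see what has been saved, consider what the inductive proof needs when
written out in full:
\begin{enumerate}
\item[(a)] after the random time of each retention, the unread stream is again
i.i.d.\ and independent of the history;
\item[(b)] given the history, the event that ends the next rejection loop has
the law of an online trial;
\item[(c)] these conditional laws chain together over $T$ steps;
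\item[(d)] the retention indicators are independent, so that Chernoff's
inequality can be used to bound $L$.
\end{enumerate}
Equation~\eqref{eq:count} is just (d), proved with $W$ held fixed. This costs
nothing extra, and it makes (a), (b) and (c) unnecessary. We never compute the
distribution of a context, a proposed arm or a payoff.

The choice of what to fix matters. The pattern $V$ is in general not
independent of the log: for a deterministic algorithm, it is a function of the
log. It is independent of $W$, which omits the logged arms but includes the
unobserved payoffs and all \emph{future} draws. Including the future is what
allows us to fix all the retained positions at once.

The proof also shows that $h_T$ is independent of $V$, and hence of $L$.
Moreover, \eqref{eq:count} and~\eqref{eq:path} do not use the law of $W$. For
any sequence of draws independent of the logged arms, even a drifting or
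deterministic one, replay is an online run on a subsample that keeps each draw
independently with probability $1/K$. This is an exact form of the ``time
acceleration'' described by Nicol, Mary and Preux~\cite{NMP}.

\subsection{Sample Complexity on a Finite Stream}\label{sec:finite}

Now let the log have a fixed length $L\ge1$, and replay all of it. The number
$T=\sum_{i\le L}V_i$ of retained events is random. The output is $\hat G/T$,
where $\hat G=\sum_{i\le L}V_ir_{i,a_i}$, and we take it to be $0$ if $T=0$.
Since $T$ is a function of $V$, the proof above shows that, given $T=t$, the
retained history is distributed as an online history of length $t$. For a
fixed policy, the output is therefore unbiased given $T\ge1$. It is also
concentrated.

\begin{thm}[{cf.\ \cite[Theorem~2]{LCLW}}]\label{thm:finite}
Let $\pi$ be a fixed policy, let $\delta\in(0,1)$, and put
$\eta=\frac KL\ln\frac2\delta$. For every $D$, with probability at least
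$1-\delta$,
\[
\left|\frac{\hat G}{T}-g_\pi\right|\le 2\sqrt{g_\pi\eta}+4\eta .
\]
\end{thm}

If $g_\pi=0$, the error is zero almost surely. Otherwise, once
$L\ge(K/g_\pi)\ln(2/\delta)$, the bound is at most
\[
6\sqrt{\frac{Kg_\pi}{L}\ln\frac2\delta},
\]
which is the rate in~\cite{LCLW}. The proof there obtains this rate with
$\ln(4/\delta)$, written as $\ln(1/\delta)$ inside the $O(\cdot)$. It applies
to the numerator and the denominator a form of Chernoff's bound that holds for
relative deviations up to $1$, and so covers $L\ge3(K/g_\pi)\ln(4/\delta)$.
Our range contains that one, and we need to control only one sum for each
tail.

\begin{proof}
Write $g=g_\pi$ and $\epsilon=2\sqrt{g\eta}+4\eta$. We may assume
$\epsilon<1$, as the error never exceeds $1$. Since
$\epsilon(\epsilon-4\eta)\ge4g\eta$, we have
$\epsilon^2\ge4\eta(g+\epsilon)$.

For a sign $\sigma\in\{-1,1\}$, put
$Y_i=\sigma(r_{i,\pi(\x_i)}-g)-\epsilon$. If the error exceeds $\epsilon$,
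then for one of the two signs
\[
\sum_{i\le L}V_iY_i=\sigma(\hat G-gT)-\epsilon T\ge0;
\]
this includes the case $T=0$. It suffices to bound the probability of this
event by $\delta/2$ for each sign.

We have $Y_i\le1$ and $\E[Y_i]=-\epsilon$. A $[0,1]$-valued variable of mean
$g$ has variance at most $g$, so $\E[Y_i^2]\le g+\epsilon^2\le g+\epsilon$.
By~\eqref{eq:count}, the variables $V_1,\ldots,V_L,Y_1,\ldots,Y_L$ are
independent. Take $\lambda=\epsilon/(2(g+\epsilon))\le1/2$. The inequality
$e^y\le1+y+y^2$, valid for $y\le1$, gives
\[
\E\bigl[e^{\lambda V_iY_i}\bigr]
\le1+\frac{-\lambda\epsilon+\lambda^2(g+\epsilon)}{K}
=1-\frac{\epsilon^2}{4K(g+\epsilon)}\le e^{-\eta/K}.
\]
By Markov's inequality,
$\Pr\bigl(\sum_{i\le L}V_iY_i\ge0\bigr)\le e^{-L\eta/K}=\delta/2$.
\end{proof}

The next example shows that the square-root term alone cannot give a bound
that is uniform in all parameters. One needs either a second term or a lower
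bound on $L$.

\begin{ex}
Let $K=L=1$, let the payoff be Bernoulli with mean $g\in(0,1)$, and take
$\delta=g/2$. With probability $g>\delta$ the payoff is $1$ and the error is
$1-g$. Yet $\sqrt{(Kg/L)\ln(1/\delta)}=\sqrt{g\ln(2/g)}$ tends to $0$ with $g$.
\end{ex}

\section{Conclusions and Future Work}

Under uniform logging, the positions retained by replay are independent of the
entire sequence of contexts, payoff vectors and seeds. This follows from
counting arm sequences, and it yields both the distribution of the replayed
history and the bounds on the data consumed. The count does require that
logged arms have no effect on later draws. That can fail when users return and
remember what they were shown, and it would be useful to know whether an
approximate form of~\eqref{eq:count} controls the bias in that setting.

\end{document}
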